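# When Can an Inspection Be Shown to Be Hazardous?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Butler's hazardous inspection model, an inspection raises the probability that a sound device becomes impaired from $\alpha_0$ to $\alpha_1$, and an undetected impairment causes failure with probability $\beta$ per period. We ask whether an experiment can demonstrate the hazard, when devices enter by passing an inspection and every impairment found is treated. It can if and only if $\alpha_0<\alpha_1\beta$. Otherwise a device that is unaffected by inspection, but whose impairments sometimes heal, gives the same data under every schedule. When $\alpha_0<\alpha_1\beta$ and $\beta\ge3\alpha_1$, we find the exact number of inspections per device that a demonstration requires. This number is unbounded.

## 1. Introduction

Butler [3] studied a device that passes through a hidden impaired state before it fails. An inspection reveals the impairment and allows treatment, but it may also impair a sound device. He found the best inspection policies when this hazard is known. Here we ask how it could become known. An experimenter has any number of devices, each of which has just passed an inspection. She may inspect them on any schedules, but she must treat every impairment she finds. Can she refute a skeptic who says that inspection itself does nothing to a device?

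The question arises in Butler's example of screening by X-rays. Frequent screening may find more cancers in total than infrequent screening, and such an excess has been read as evidence that some cancers regress [13]. Induced disease would also produce an excess. One might expect a sufficiently elaborate trial to separate the two explanations.

For Butler's model, we show that a trial can do so if and only if $\alpha_0<\alpha_1\beta$ (Theorem 1). That is, the relative risk $\alpha_1/\alpha_0$ must exceed the mean time $1/\beta$ for which an untreated impairment lasts. The same inequality separates Butler's two forms of optimal policy. Theorem 2 extends the criterion to missed detections and increasing failure rates. Theorem 3 determines when the skeptic can also maintain that treatment never shortens a life. Theorem 4 gives the exact number of inspections per device needed when $\beta\ge3\alpha_1$. Theorems 5 and 6 bound the numbers of inspections and devices needed near the threshold.

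Hazardous inspection has also been studied in [5], [6] and [12], where the hazard is taken as given. The skeptic's position is a strong form of the "no direct effect of testing" assumption. Liu, Shahn, Robins and Rotnitzky [9] note that this assumption is falsifiable under a positivity condition, which fails when every positive finding is treated. The inequalities we use instead are those of Choquet [4] for random sets. They are related to Pearl's instrumental inequality [10] and to the Leggett–Garg tests of noninvasive measurement [7], [8]. It has long been known that different hidden chains can produce the same observations [2]. Section 5 uses truncated inclusion–exclusion and squared polynomials, as in work on $k$-wise independence [1], [11]. We know of no earlier determination of when an inspection hazard can be demonstrated.

## 2. The Model

We use the model of [3] without its secondary failure mode. In each period a working device is sound or impaired. It may be inspected at the start of the period, and the result is positive exactly when it is impaired.

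A sound device does not fail. It is impaired in the next period with probability $\alpha_1$ if it is inspected now, and with probability $\alpha_0$ otherwise. An impaired device fails with probability $\beta$ in each period up to and including that of detection. It is then treated, and fails with probability $\gamma$ in each later period. Here $0<\alpha_0<\alpha_1<1$ and $0<\gamma<\beta<1$.

Every device has passed an inspection in period 0, which we do not count. Write $[n]=\{1,\dots,n\}$ and

$$a=1-\alpha_0,\quad b=1-\beta,\quad c=1-\alpha_1,\quad \varepsilon=\alpha_1-\alpha_0,\quad \eta=\alpha_1\beta-\alpha_0=\varepsilon-\alpha_1b .$$

A *schedule* is a set $S$ of positive integers, the periods in which the device is inspected until detection or failure. The *record* of a device consists of its period of detection, if any, and its period of failure.

A nonempty binary word $y=y_1\cdots y_t$ describes a course that, if untreated, ends in failure in its $t$-th period. An inspection in its $n$-th period would be positive exactly when $y_n=1$.

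For Theorem 2 we need an *extended model*. The device is sound and inspected in period 0, and sound devices behave as before. An impairment follows a word drawn from a law $\Lambda$, and the time from detection to failure has a fixed law. Both are independent of the past. Butler's model has $\Lambda(1^t)=\beta b^{t-1}$.

**Definition.** A *harmless model* is a joint law for a word $Y=Y_1\cdots Y_T$, called the natural history, and for treated failure times $T_n\ge n$, one for each $n$ with $Y_n=1$. Under schedule $S$, the device is detected at the first $n\in S\cap[T]$ with $Y_n=1$, and fails at $T_n$. If there is no such $n$, it fails undetected at $T$. The model *matches* $S$ if its record has the same law as in the hazardous model. It is a *twin* if it matches every schedule.

Two points about this definition deserve notice.

1. The skeptic may invoke aging, differences among devices, healing, or correlated test errors. His only constraint is that a negative inspection changes nothing.
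2. A twin gives the same conditional law to each observation on a device, given that device's past. Hence no experiment on independent devices can distinguish it from the hazardous model, even with randomized or adaptive schedules.

## 3. Preliminary Analysis

We first give the hazardous model a natural history whose probabilities may be negative. Put

$$w(0)=c,\qquad w(1)=\varepsilon,\qquad v(0)=\alpha_1,\qquad v(1)=-\varepsilon .$$

For a word $y$ of length $t$, set $y_0=0$ and

$$\mu(y)=\sum_{s=0}^{t-1}w(y_0)\cdots w(y_{s-1})\,v(y_s)\,\Lambda(y_{s+1}\cdots y_t). \tag{1}$$

For $S\subset[t]$, let $F_t(S)$ be the probability that the hazardous device fails undetected in period $t$ under schedule $S$.

**Proposition 1.** $F_t(S)$ is the sum of $\mu(y)$ over the words of length $t$ that vanish on $S$.

**Proof.** Let $s$ be the last sound period. An inspected period before $s$ contributes the factor $c=w(0)$, and an uninspected one contributes $a=w(0)+w(1)$. Period $s$ contributes $\alpha_1=v(0)$ if inspected and $\alpha_0=v(0)+v(1)$ if not. The impairment must then last $t-s$ periods and escape the remaining inspections. Now sum over $s$. □

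**Proposition 2.** Let $\nu\ge0$ be a function on words, and let $0\le d\le\infty$.

i) $\nu$ is the law of $Y$ in a harmless model matching all schedules of at most $d$ inspections if and only if

$$\sum_{y\in\{0,1\}^t}\phi(y)\nu(y)=\sum_{y\in\{0,1\}^t}\phi(y)\mu(y) \tag{2}$$

for every $t$ and every polynomial $\phi$ of degree at most $d$.

ii) A twin exists if and only if $\mu\ge0$. In every twin, $Y$ has law $\mu$.

**Proof.** The products $\prod_{n\in S}(1-y_n)$ with $|S|\le d$ span the polynomials in question. By Proposition 1, equation (2) therefore says that the probabilities of undetected failure agree. This proves necessity in (i).

Conversely, taking $\phi=1$ shows that $\nu$ has total mass one. In both models, the probability of detection by period $n$ is $1-\sum_tF_t(S\cap[n]\cap[t])$. Choose each $T_n-n$ independently of $Y$, with the law it has in the hazardous model. The records then have the same law.

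For $d=\infty$, equation (2) forces $\nu=\mu$, which gives (ii). □

If (2) has no nonnegative solution, Farkas' lemma gives a $t$ and a polynomial $\phi\ge0$ of degree at most $d$ with $\sum\phi\mu<0$. This sum is a linear combination of finitely many observable probabilities, and its counterpart is nonnegative in every harmless model. A large enough trial with at most $d$ inspections per device therefore refutes the skeptic.

**Proposition 3.** In Butler's model, $\mu(y)=0$ if $y_t=0$. If $y$ ends in a run of exactly $m\ge1$ ones, then

$$\mu(y)=\beta\,w(y_1)\cdots w(y_{t-m})\,B_m,\qquad B_m=b^{m-1}\Big[\alpha_1-c\sum_{i=1}^{m-1}(\varepsilon/b)^i\Big]. \tag{3}$$

When $b\ne\varepsilon$,

$$B_m=\frac{c\varepsilon^m-\eta b^{m-1}}{b-\varepsilon}. \tag{4}$$

**Proof.** Since $\Lambda$ is carried by words of ones, every term of (1) vanishes if $y_t=0$. Otherwise only the terms $s=t-m+i$ with $0\le i<m$ remain. They give (3), because $w(y_0)=w(y_{t-m})=c$. Summing the geometric series gives (4). □

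The next lemma is essentially contained in [3].

**Lemma 1.** For an uninspected device in Butler's model, the probability of being impaired, given survival, is monotone in time. If it starts below 1, it tends to $\min(1,\alpha_0/\beta)$.

**Proof.** The odds of impairment evolve by the increasing map $z\mapsto(bz+\alpha_0)/a$. They tend to $\alpha_0/(\beta-\alpha_0)$ if $b<a$, and to infinity otherwise. □

## 4. Determination of the Harmless Twins

**Theorem 1.** Butler's model has a twin if and only if $\alpha_0\ge\alpha_1\beta$. In that case the natural history is generated by the following chain, started in OK in period 0. Here RI is a reversible impairment, PI is a permanent impairment, and F is failure. An inspection is positive in RI and PI.

| | OK | RI | PI | F |
|---|---|---|---|---|
| OK | $c$ | $c\varepsilon/(b-\varepsilon)$ | $(\alpha_0-\alpha_1\beta)/(b-\varepsilon)$ | $0$ |
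| RI | $b-\varepsilon$ | $\varepsilon$ | $0$ | $\beta$ |
| PI | $0$ | $0$ | $b$ | $\beta$ |
| F | $0$ | $0$ | $0$ | $1$ |

**Proof.** We have

$$c\sum_{i\ge1}\alpha_1^i=\alpha_1. \tag{5}$$

By (3), all the $B_m$ are therefore nonnegative exactly when $\varepsilon/b\le\alpha_1$, that is, when $\eta\le0$. Proposition 2 gives the criterion.

When $\eta\le0$ we have $\varepsilon<b$, and the displayed matrix is stochastic. Starting from OK, the chain produces $i\ge0$ ones followed by a zero with probability $c\varepsilon^i$. By (4), it produces $m$ ones followed by failure with probability $\beta B_m$. Multiplying over successive visits to OK gives (3). □

The manner of entry matters. Suppose that devices are instead impaired in period 1 with probability $p<1$. Then $w(y_0)$ and $v(y_0)$ are replaced by $1-p$ and $p$. This multiplies $\mu(y)$ by $(1-p)/c$ unless $y=1^t$, in which case the bracket in (3) becomes $p-(1-p)\sum_{i=1}^{t-1}(\varepsilon/b)^i$. A twin thus exists exactly when $\varepsilon\le b\min(p,\alpha_1)$. In particular, a supply of devices known to be sound without inspection would always expose the hazard.

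We now turn to the extended model. Let $\theta=\varepsilon/\alpha_1$, the fraction of the impairments arising in an inspected period that are attributable to the inspection.

**Theorem 2.**

i) If $\Lambda(1y)\ge\theta\Lambda(y)$ for every word $y$, the extended model has a twin.

ii) Suppose an impairment has failure rates $\beta_1\le\beta_2\le\cdots$ in its successive periods, with limit $\beta_\infty>0$. Suppose each inspection finds it independently with probability $\sigma>0$. Then a twin exists if and only if $\theta\le\sigma(1-\beta_\infty)$.

**Proof.** (i) Write (1) as $\sum_sv(y_s)u_s$, where

$$u_s=w(y_0)\cdots w(y_{s-1})\Lambda(y_{s+1}\cdots y_t)\ge0 .$$

If $y_s=1$, the hypothesis gives $u_s\le u_{s-1}w(y_{s-1})/\theta$. Cut $y_0\cdots y_{t-1}$ into blocks of the form $01^j$. In a block starting at $s$, it follows that $\varepsilon u_{s+i}\le c\alpha_1^iu_s$ for $1\le i\le j$. The block contributes $\alpha_1u_s-\varepsilon\sum_{i=1}^ju_{s+i}$, which is nonnegative by (5). Hence $\mu\ge0$.

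(ii) An untreated impairment lasts $t$ periods with probability $h_t=\beta_t\prod_{i<t}(1-\beta_i)$. Since $h_{t+1}\ge(1-\beta_\infty)h_t$, we have $\Lambda(1y)\ge\sigma(1-\beta_\infty)\Lambda(y)$. Sufficiency follows from (i).

Now let $\theta>\sigma(1-\beta_\infty)$. By (1),

$$\sum_t\mu(1^t)z^t=\Big[\sum_th_t(\sigma z)^t\Big]\Big[\alpha_1-c\sum_{i\ge1}(\varepsilon z)^i\Big].$$

Both series on the right converge absolutely at $z=1/\theta$, because $\limsup h_t^{1/t}\le1-\beta_\infty$ and $\varepsilon/\theta=\alpha_1$. The second factor vanishes there by (5). The first nonzero coefficient on the left is positive, so some later coefficient is negative. □

In the rest of the paper we return to Butler's model. A twin may explain lost life by blaming the treatment, which is sometimes applied to an impairment that would have healed. Call a twin *benign* if $T_n\ge T$ whenever $Y_n=1$. In a benign twin, neither inspection nor treatment ever does harm.

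**Theorem 3.** Let $\omega=c\varepsilon/(\alpha_1b)$. A benign twin exists if and only if

$$\alpha_0\ge\alpha_1\beta\quad\text{and}\quad\gamma\le\min\{\alpha_0,\ \beta(1-\omega)\}.$$

When $\alpha_1\le\beta$, the condition is simply $\alpha_0\ge\max(\alpha_1\beta,\gamma)$.

**Proof.** By Theorem 1 we may assume $\eta\le0$, so that $0<\omega\le c$. In a twin,

$$\Pr\{T_n-n>k\}=b(1-\gamma)^k,\qquad k\ge0, \tag{6}$$

conditionally on detection at $n$ under any schedule. By inclusion–exclusion, this is equivalent to (6) holding conditionally on each possible prefix $Y_1\cdots Y_n$ with $Y_n=1$.

A benign twin therefore requires

$$\Pr\{T-n>k\mid Y_1\cdots Y_n\}\le b(1-\gamma)^k \tag{7}$$

for all such prefixes and all $k$. Conversely, (7) gives for each prefix a coupling with $T_n\ge T$. Drawing each $T_n$ from its coupling, conditionally on $Y$, produces a benign twin.

If the prefix ends in exactly $m$ ones, the chain is in RI or PI with weights proportional to $c\varepsilon^m$ and $|\eta|b^{m-1}$. The probability of RI is thus greatest for $m=1$. Survival from RI is at least as likely as from PI, since no state has failure probability above $\beta$. So it suffices to check (7) for $G(k)=\Pr\{T-1>k\mid Y_1=1\}$.

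Let $V(k)$ be the probability that a sound, uninspected device in Butler's model survives $k$ periods. Then

$$\Pr\{T>k\}=cV(k)+\alpha_1b^k,\qquad V(k+1)=aV(k)+\alpha_0b^k .$$

In the twin, conditioning on $Y_1$ gives $\Pr\{T>k+1\}=c\Pr\{T>k\}+\alpha_1G(k)$. Hence

$$G(k)=b\,[\,\omega V(k)+(1-\omega)b^k\,].$$

The bracket is the survival function of an uninspected device that starts impaired with probability $1-\omega$. By Lemma 1, its failure rate moves monotonically from $\beta(1-\omega)$ to $\min(\alpha_0,\beta)$. If both numbers are at least $\gamma$, then (7) holds. Both conditions are necessary, as one sees from $k=1$ and from $k\to\infty$. Since $\gamma<\beta$, this is the stated criterion.

The last assertion follows from $\beta(1-\omega)-\alpha_0=\eta(\alpha_1-\beta)/(\alpha_1b)$. □

## 5. Determination of the Size of the Experiment

Throughout this section $\eta>0$, so that $\alpha_0<\beta$. Let $d^*$ be the least $d$ such that no harmless model matches all schedules of at most $d$ inspections. The inspections may be placed in any periods. Define

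$$k^*=\min\Big\{k\ge1:\ \sum_{i=1}^k\Big(\frac{\alpha_1-\alpha_0}{1-\beta}\Big)^i>\frac{\alpha_0}{\beta-\alpha_0}\Big\}. \tag{8}$$

When $\varepsilon\ge b$, this is clearly finite. When $\varepsilon<b$, we use the notation

$$q=\varepsilon/a,\qquad \rho=1-q=c/a,\qquad r=b/a,\qquad \lambda=r/q,\qquad \xi=\eta/(c\varepsilon).$$

Then $0<q<r<1$. Summing the series shows that the inequality in (8) is equivalent to

$$\xi\lambda^k>(1-r)/\rho, \tag{9}$$

so $k^*$ is again finite.

Still assuming $\varepsilon<b$, read a word of length $n+1$ ending in 1 backwards, by setting $x_i=y_{n+1-i}$ for $i\in[n]$. Let $\ell(x)$ be the number of initial ones in $x$, and let $X_j=x_1\cdots x_j$ be the product of the first $j$ coordinates. Let $\pi$ be the law of $n$ independent bits, each equal to 1 with probability $q$, and let $E$ denote expectation under $\pi$. Proposition 3 becomes

$$\mu(y)=Aa^n\,\pi(x)\,g(x),\qquad g=1-\xi\lambda^{\ell},\qquad A=\frac{\beta c\varepsilon}{b-\varepsilon}>0 . \tag{10}$$

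To prove $d^*>d$, it is enough by Proposition 2 to find, for each $n$, a function $\tilde g$ with

$$\tilde g\ge0,\qquad E[\tilde g\phi]=E[g\phi]\quad\text{whenever }\deg\phi\le d. \tag{11}$$

The next two lemmas supply the ingredients.

**Lemma 2.** Let $\varepsilon<b$ and $1\le d<k^*$. If $n\le d$, then $g\ge0$. If $n>d$, put $g^\circ=E[g\mid x_1,\dots,x_d]$. Then

i) $g^\circ\ge0$, and $g^\circ\ge(r-q)/\rho$ wherever $X_d=0$;

ii) there are constants $0\le\chi_m\le(r-q)\lambda^m/(q\rho)$ such that

$$g=g^\circ-\sum_{m=0}^{n-d-1}\chi_m\,X_{d+m}\,(x_{d+m+1}-q);$$

iii) $E\big[\,|g-g^\circ|\ \big|\ x_i=0\text{ for all }i\in S\,\big]\le2q^d$ for every $S\subset[n]$.

**Proof.** By (9), $\xi\lambda^d\le(1-r)/\rho<1$. This settles $n\le d$.

Let $e_j$ be the mean of $\lambda^\ell$ on $j$ bits. Then $e_0=1$ and $e_{j+1}=\rho+re_j$, so $1\le e_j\le\rho/(1-r)$. Where $X_d=1$ we have $g^\circ=1-\xi\lambda^de_{n-d}\ge0$. Where $X_d=0$,

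$$g^\circ=g\ge1-\xi\lambda^{d-1}\ge1-\frac{q(1-r)}{r\rho}=\frac{r-q}{r\rho}.$$

This proves (i).

Revealing $x_{j+1}$ after $x_1,\dots,x_j$ changes the conditional mean of $\lambda^\ell$ by $X_j(x_{j+1}-q)\lambda^j(\lambda e_{n-j-1}-1)$. Thus the identity in (ii) holds with $\chi_m=\xi\lambda^{d+m}(\lambda e_{n-d-m-1}-1)$. The bound on $\chi_m$ follows from

$$\frac{\lambda\rho}{1-r}-1=\frac{r-q}{q(1-r)} .$$

Finally, $|g-g^\circ|\le\xi X_d(\lambda^\ell+\lambda^de_{n-d})$. The right side is nondecreasing in each coordinate, and its mean is $2q^d\xi\lambda^de_{n-d}\le2q^d$. This gives (iii). □

**Lemma 3.** For $d\ge1$ and $m\ge0$, put $i_m=d-1-(x_1+\dots+x_{d+m})$. Let

$$W_m=(-1)^{i_m}\binom{m+i_m}{i_m}\Big(\frac q\rho\Big)^{m+i_m+1}\quad\text{if }i_m\ge0,$$

and let $W_m=0$ otherwise. Then $E[W_m\phi]=E[X_{d+m}\phi]$ for every polynomial $\phi(x_1,\dots,x_{d+m})$ of degree at most $d-1$.

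**Proof.** It suffices to take for $\phi$ a product of $j\le d-1$ distinct variables. A point with $i_m=i$ has probability $q^{d-1-i}\rho^{m+i+1}$. Therefore

$$E[W_m\phi]=q^{d+m}\sum_{i=0}^{d-1-j}(-1)^i\binom{m+i}{i}\binom{d+m-j}{d-1-j-i}.$$

The sum is the coefficient of $z^{d-1-j}$ in $(1+z)^{-m-1}(1+z)^{d+m-j}$, which is 1. Also $E[X_{d+m}\phi]=q^{d+m}$. □

**Theorem 4.** Let $\alpha_0<\alpha_1\beta$.

i) $d^*\le k^*$.

ii) If $\beta\ge3\alpha_1$, then $d^*=k^*$.

**Proof.** (i) Let $k=k^*$, $I=\{j,\dots,j+k-1\}$ and $t=j+k$. Let $L_j$ and $K_j$ be the probabilities that an uninspected device is sound and impaired, respectively, in period $j$. Splitting (1) into the terms $s<j$ and $s\ge j$ gives

$$\sum_{S\subset I}(-1)^{|S|}F_t(S)=\sum_{y\in\{0,1\}^t}\mu(y)\prod_{i\in I}y_i=\beta b^k\Big[K_j-L_j\sum_{i=1}^k(\varepsilon/b)^i\Big]. \tag{12}$$

By Lemma 1, $K_j/L_j\to\alpha_0/(\beta-\alpha_0)$. Hence (12) is negative for large $j$, and no $\nu\ge0$ satisfies (2) with $d=k$.

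(ii) The empty schedule can always be matched, so we may assume $d=k^*-1\ge1$. Then $\varepsilon<b$, since otherwise $\beta>2\alpha_0$ would give $k^*=1$.

For $n\le d$, take $\tilde g=g$. For $n>d$, take

$$\tilde g=g^\circ-\sum_{m=0}^{n-d-1}\chi_m\,W_m\,(x_{d+m+1}-q).$$

If $\deg\phi\le d$, then $E[(x_{d+m+1}-q)\phi\mid x_1,\dots,x_{d+m}]$ has degree at most $d-1$. Lemmas 2 and 3 thus give the equality in (11). It remains to show that $\tilde g\ge0$.

*Case 1: $X_d=1$.* Every $W_m$ vanishes, so $\tilde g=g^\circ\ge0$.

*Case 2: $X_d=0$.* Put

$$Q=q/\rho=\varepsilon/c,\qquad R=r/\rho=b/c,\qquad J(i,m)=\binom{m+i}{i}Q^iR^m .$$

The hypothesis gives $b+2\varepsilon\le c$, that is, $R+2Q\le1$.

A term subtracted from $g^\circ$ can be positive only if $i_m\ge0$ and one of the following holds:

- (a) $i_m$ is even and $x_{d+m+1}=1$;
- (b) $i_m$ is odd and $x_{d+m+1}=0$.

Lemma 2 therefore gives

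$$\tilde g\ge\frac{r-q}{\rho}\,(1-\Sigma),\qquad \Sigma=\sum_{m\text{ of type (a)}}J(i_m,m)+Q\sum_{m\text{ of type (b)}}J(i_m,m).$$

The sequence $i_m$ is nonincreasing and drops after each index of type (a). Each even value thus occurs at most once in the first sum.

Let $M$ be the index of type (a) with $i_M=0$, and put $M=\infty$ if there is none. This index contributes $R^M$, where $R^\infty=0$. All other indices in $\Sigma$ are less than $M$. For even $i\ge2$ and $m<M$,

$$J(i,m)=Q\sum_{j=0}^mR^{m-j}J(i-1,j)\le Q\sum_{j<M}J(i-1,j).$$

Also

$$2\sum_{i\text{ odd}}J(i,m)=R^m\big[(1-Q)^{-m-1}-(1+Q)^{-m-1}\big]\le R^m(1-Q)^{-m-1}.$$

Combining these estimates,

$$\Sigma\le R^M+2Q\sum_{m<M}\sum_{i\text{ odd}}J(i,m)\le R^M+\frac{Q}{1-Q-R}\Big[1-\Big(\frac R{1-Q}\Big)^M\Big]\le1,$$

since $Q\le1-Q-R$. Thus $\tilde g\ge0$, and $d^*>k^*-1$. □

For example, take $\alpha_1=0.1$ and $\beta=0.5$. The values $\alpha_0=0.04,\ 0.049,\ 0.0499$ require exactly one, two and three inspections per device. For $\alpha_0=0.05$, no number suffices.

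In the last two theorems we fix $\alpha_0<\alpha_1$ and let $\beta$ decrease to $\alpha_0/\alpha_1$, so that $\eta\downarrow0$. Constants may depend on $\alpha_0$ and $\alpha_1$. Here $q$ is fixed, $r$ tends to a limit in $(q,1)$, and $\lambda=(1-\eta/\varepsilon)/\alpha_1$. By (9),

$$k^*=\frac{\log(1/\eta)}{\log(1/\alpha_1)}+O(1). \tag{13}$$

**Theorem 5.** As $\eta\downarrow0$,

i) $d^*$ is of exact order $\log(1/\eta)$;

ii) if the limiting value of $\beta$ is less than $\alpha_1$, then $\limsup d^*/k^*<1$.

Thus the factor 3 in Theorem 4 cannot be replaced by a factor below 1.

**Proof.** (i) The upper bound follows from Theorem 4 and (13). For the lower bound, let $P_d$ be the orthogonal projection in $L^2(\pi)$ onto the polynomials of degree at most $d$.

Expanding $X_j$ in the orthogonal products $\prod_{i\in S}(x_i-q)$ gives $|P_dX_j|\le\sum_{i\le d}\binom jiq^{j-i}$. Since $\lambda^\ell=1+\sum_{j=1}^n(\lambda^j-\lambda^{j-1})X_j$,

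$$|P_d\lambda^\ell|\le\sum_{i\le d}q^{-i}\sum_{j\ge0}\binom jir^j=\frac1{1-r}\sum_{i\le d}\Big(\frac r{q(1-r)}\Big)^i$$

for every $n$. Hence $\tilde g=P_dg$ satisfies (11) for all $d$ up to a positive constant times $\log(1/\eta)$.

(ii) Take

$$\phi=\Big(\sum_{S\subset[n],\,|S|=j}\ \prod_{i\in S}(x_i-q)\Big)^2,$$

which is nonnegative and has degree at most $2j$. Keeping only the point $x=1^n$ in $E[\phi\lambda^\ell]$ gives

$$E[\phi g]\le\binom nj(q\rho)^j\Big[1-\xi r^n\binom nj\Big(\frac\rho q\Big)^j\Big].$$

For $n=\lceil j/(1-r)\rceil$, Stirling's formula gives $r^n\binom nj=(r/(1-r))^je^{o(j)}$. Choosing $j$ to make the bracket negative, we obtain

$$d^*\le(2+o(1))\,\frac{\log(1/\eta)}{\log\big(\lambda\rho/(1-r)\big)} .$$

This is smaller than (13) by a constant factor if $\rho/(1-r)>\lambda$ in the limit. That inequality is equivalent to $(r-q)(r+q-1)>0$, and hence to $\beta<\alpha_1$. □

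Let $N^*$ be the least number of devices for which some experiment rejects harmlessness with probability at least $2/3$ in Butler's model and at most $1/3$ in every harmless model. The experiment may be adaptive and may use any number of inspections. In a regular testing problem one would expect $N^*$ to be of order $\eta^{-2}$.

**Theorem 6.** Let $\kappa_1=2\log q/\log\alpha_1$ and $\kappa_2=2\log(\varepsilon/2)/\log\alpha_1$. Then $\kappa_1>2$, and there is a constant $C$ such that, for all small $\eta$,

$$C^{-1}\eta^{-\kappa_1}\le N^*\le C\eta^{-\kappa_2}.$$

**Proof.** Since $q<\alpha_1$, we have $\kappa_1>2$.

*Upper bound.* Let $k$ be least with $\xi\lambda^k\ge2$, so that $k=k^*+O(1)$. Give each device a uniformly random schedule $S\subset[k]$. Score it $(-1)^{|S|}$ if it fails undetected in period $k+1$, and zero otherwise.

In a harmless model the mean score is $2^{-k}\Pr\{T=k+1,\ Y_1=\dots=Y_k=1\}\ge0$. In Butler's model it is $2^{-k}\mu(1^{k+1})\le-A(\varepsilon/2)^k$, by (10). By Chebyshev's inequality, $O((2/\varepsilon)^{2k})$ devices suffice. Now apply (13).

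*Lower bound.* Let $d=k^*-1$. Form a harmless model by replacing $g$ with $g^\circ$ in (10) whenever $n>d$. Draw the $T_n-n$ independently from the law (6).

Fix a schedule $S$, and put $z_n=a^n\rho^{|S\cap[n]|}$. In Butler's model, the probability of being working and undetected after period $n$ is

$$U_n=\sum_{t>n}F_t(S\cap[n]).$$

By Lemma 2(iii), the corresponding probability in the harmless model differs from $U_n$ by $O(q^dz_n)$.

Butler's device is sound in period $n+1$ with probability $cz_n$, so $U_n\ge cz_n$. Considering devices that are first impaired in period $n$ also gives $U_{n-1}-U_n\ge\alpha_0\beta cz_{n-1}$. Hence the conditional probabilities of remaining and of not remaining working and undetected in a given period agree in the two models up to a factor $1+O(q^d)$. This holds uniformly in $n$ and $S$.

In both models, ceasing to be working and undetected means detection in an inspected period and failure in any other. The laws after detection are identical. So each period that a device begins working and undetected contributes $O(q^{2d})$ to the Kullback–Leibler divergence.

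In Butler's model the expected number of such periods is at most $1/\alpha_0+1/\beta$ per device. By the chain rule, any experiment on $N$ devices has divergence $O(Nq^{2d})$. Pinsker's inequality then requires $N$ to be at least a constant times $q^{-2d}$, and (13) completes the proof. □

## 6. Conclusions

The comparison of $\alpha_0$ with $\alpha_1\beta$ governs both how the device should be inspected and what can be learned by inspecting it. By Theorems 3 and 5 of the report [3], when $\alpha_0\le\alpha_1\beta$ and the horizon is infinite, a device that has just passed an inspection should be inspected either always or never. Consequently, whenever an intermediate schedule is strictly better than both extremes, the hazard cannot be demonstrated from detection and failure records.

The concealed hazard need not be small. If an untreated impairment lasts four periods on average, inspection can quadruple the risk of impairment and still have a twin. Under inspection in every period, three quarters of all impairments are then attributable to the inspections. The skeptic says that these impairments would have occurred anyway, and that healing accounts for their apparent absence in uninspected devices.

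Settling such a dispute requires something outside the experiments considered here. One may know on physical grounds that impairments never heal, or have devices known to be sound without inspection. One may also inspect some devices and disregard the results.

Two quantitative questions remain open. We have not determined $d^*$ exactly for $\beta<3\alpha_1$, and the two exponents in Theorem 6 do not agree.
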